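\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ca}{\mathcal{C}_{\alpha}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\begin{frontmatter}

\title{Sharp Limits of Tracking on $\Sp^{3}$ by Sliding on the Cosets of a Subgroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attitude tracking with the group error of a sliding subgroup is studied. Espindola and Tang used a stabilizing vector field to make the tangent bundle of the unit quaternions a Lie group. They defined an intrinsic error in this group, but fed back a different error. Here the intrinsic error itself is used. First, the sliding motion of their subgroup is solved exactly: a reference is uniformly exponentially stable if and only if its scalar part has uniformly positive mean. Next, the vector field is left free, and the sliding motion is required to be stable uniformly over all references, of any speed, in a connected open workspace. Almost global tracking is then possible on at most one half of the volume of the sphere, and this constant is sharp. On a cap of radius $\alpha$ about the identity, initial errors up to $\rho$ can be tolerated if and only if $\alpha<\pi/2$ and $\alpha+\rho<\pi$, whereas the original subgroup needs $2\alpha+\rho<\pi$. Local tracking is possible on a fraction $1-\epsilon$ of the sphere, with a best tolerated error of order $\epsilon$.
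\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Geometric tracking controllers on a Lie group compare the configuration with its reference through the group operation \citep{bullo1999,maithripala2006}. Sliding mode control has been brought into this setting by building the sliding variable from such an error \citep{lopez2021}, and by asking that the sliding surface be a subgroup of the state space \citep{gomez2019}; see also \citet{castanos2025}. \citet{et2023a} constructed a group operation on the tangent bundle $T\Sp^3$ for which the graph of a stabilizing vector field is a subgroup. A related operation for general Lie groups is given in \citet{et2023b}.

A group structure on the state space supplies its own tracking error. \citet{et2023a} define this \emph{intrinsic error} by $g_e=g_d^{-1}\cdot g=(q_e,p_e)$. Their controller, however, evaluates the sliding variable at $(q_e,\dot q_e)$, and in general $p_e\neq\dot q_e$. That controller is not under examination here. The question of this paper is what happens if $g_e$ itself is driven to the subgroup $H$, so that the state slides on the moving coset $g_dH$. Which references are then tracked, and how much can be gained by choosing another sliding subgroup?

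Sliding on a coset turns out to mean that the attitude and the reference solve one equation, $\dot q=X(q)+u(t)q$, with a fixed feedback $X$ and a common input $u$. The sliding variable is then a difference of two terms, one for the state and one for the reference, as in the linear sliding manifolds of \citet{lo1995}. The question is therefore also one of entrainment, which does not follow from stability of the unforced system even in Euclidean space \citep{duvall2023}. Two obstructions on the sphere are known. Global asymptotic stability is impossible with continuous feedback \citep{bhat2000}, but this leaves almost global stability open. Closer to the present work, \citet{harapanahalli2024} show that a region of contraction for the round metric contains no great circle. This gives no bound on volume, because every compact set that avoids half of an equator carries a strictly convex function \citep{jost2012}.

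We first solve the sliding motion of the subgroup of \citet{et2023a} exactly (Theorem~\ref{thm:orig}). We then allow any smooth stabilizing field in their construction. The requirement is asymptotic stability, uniform over all smooth references in a connected open workspace and with no limit on their speed. No contraction metric is assumed. The main result is that on a workspace with more than half of the volume of $\Sp^3$, this requirement forces some periodic reference to be missed from an open set of initial attitudes, even when $q$ and $-q$ are identified (Theorem~\ref{thm:half}). The proof uses the hairy ball theorem to find an average of the error dynamics with a symmetry, which copies the desired attractor to a second location. We also determine the exact trade-off between the radius of a cap of references and the tolerated initial error, and give subgroups that realize it (Theorem~\ref{thm:cap}). Finally, the convex functions of \citet{jost2012} are adapted to obtain local tracking on nearly the whole sphere, with a tolerated error of the best possible order (Theorem~\ref{thm:local}).

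Section~\ref{sec2} derives the dynamics of the intrinsic error and a reaching law. Section~\ref{sec3} contains three lemmas on the sliding motion, and Section~\ref{sec4} proves the tracking theorems. Section~\ref{sec5} gives closed-form examples, including the reference simulated by \citet{et2023a}. Section~\ref{sec6} concludes.

\subsection{Notation}

Quaternions $q=q_0+\vec q$ are identified with vectors $(q_0,q_1,q_2,q_3)\in\mathbb R^4$, and pure quaternions with $\mathbb R^3$. Juxtaposition is the quaternion product, $\bar q$ is the conjugate and $1$ is the identity. For $\xi\in\Sp^2\subset\mathbb R^3$, $\exp(\vartheta\xi)=\cos\vartheta+\xi\sin\vartheta$. The rotation matrix of $q\in\Sp^3$ is $R(q)=R(-q)$. The geodesic distance on $\Sp^3$ is $\dist\in[0,\pi]$; a distance $\delta$ corresponds to a rotation through $2\delta$. The closed ball of radius $r$ about $a$ is $B_r(a)$, and $\Ca=\{q:\dist(q,1)<\alpha\}$ is an open cap. Volume is normalized by $\vol(\Sp^3)=1$. Left and right translations preserve distance and volume.

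\section{Rotational motion and intrinsic error}\label{sec2}

A rigid body with attitude $q\in\Sp^3$, body angular velocity $\omega$, inertia matrix $M$ and torque $\tau$ obeys
\begin{equation}\label{eq:body}
\dot q=\tfrac12 q\omega,\qquad M\dot\omega=(M\omega)\times\omega+\tau .
\end{equation}
Put $v=\dot q\bar q\in\mathbb R^3$. Then $\omega=2\bar qvq$ and $\dot\omega=2\bar q\dot vq$.

A \emph{sliding field} is a smooth vector field $X$ on $\Sp^3$ for which $1$ is an almost globally asymptotically stable equilibrium. For $g=(q,p)$ and $g'=(q',p')$ in $T\Sp^3$, let
\begin{equation}\label{eq:law}
s(g)=p-X(q),\qquad
g\cdot g'=\big(qq',\;q\,s(g')+s(g)\,q'+X(qq')\big).
\end{equation}
The map $g\mapsto(q,s(g))$ carries \eqref{eq:law} to the usual product of the tangent group. Thus $T\Sp^3$ is a Lie group with identity $e=(1,0)$, and $H_X=\{g:s(g)=0\}$ is a subgroup. In this paper, \emph{sliding subgroup} always means such an $H_X$. The operation and subgroup of \citet{et2023a} are obtained from
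\begin{equation}\label{eq:Xl}
X_\lambda(q)=\lambda(1-q_0q),\qquad\lambda>0 .
\end{equation}

Let $q_d:[0,\infty)\to\Sp^3$ be a smooth reference, and put $v_d=\dot q_d\bar q_d$, $g=(q,\dot q)$ and $g_d=(q_d,\dot q_d)$. The intrinsic error is $g_e=g_d^{-1}\cdot g=(q_e,p_e)$, where $q_e=\bar q_dq$. Define the pure quaternions
\[
x(q)=\bar qX(q),\qquad y(q)=X(q)\bar q,\qquad
u_d=v_d-y(q_d),\qquad \sigma=v-y(q)-u_d ,
\]
and, for each $a\in\Sp^3$, the vector field
\begin{equation}\label{eq:F}
F_a(h)=\bar a\big(y(ah)-y(a)\big)ah=h\,x(ah)-x(a)\,h,\qquad h\in\Sp^3 .
\end{equation}

\begin{lem}[\textbf{Dynamics of the intrinsic error}]\label{lem:err}
One has $s(g_e)=\bar q_d\sigma q$ and
\begin{equation}\label{eq:err}
\dot q=X(q)+(u_d+\sigma)q,\qquad
\dot q_e=F_{q_d}(q_e)+\bar q_d\,\sigma\,q_d\,q_e .
\end{equation}
For $k>0$, the control law
\begin{equation}\label{eq:ctrl}
\tau=\omega\times M\omega
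+2M\Big[\bar q\Big(\dot u_d+\frac{d}{dt}y(q)-k\sigma\Big)q\Big]
\end{equation}
gives $\dot\sigma=-k\sigma$.
\end{lem}
\begin{pf}
By \eqref{eq:law}, $s(g_d^{-1})=-\bar q_ds(g_d)\bar q_d$. Hence
\[
s(g_e)=\bar q_d\big(s(g)\bar q-s(g_d)\bar q_d\big)q=\bar q_d\sigma q .
\]
Equations \eqref{eq:err} follow from $\dot q=vq$ and $\dot q_e=\bar q_d(v-v_d)q$. Substituting \eqref{eq:ctrl} in \eqref{eq:body} gives $\dot v=\dot u_d+\frac{d}{dt}y(q)-k\sigma$.
\end{pf}

The state therefore lies on the coset $g_dH_X$ exactly when $\sigma=0$. The resulting \emph{sliding motion} does not depend on the inertia or on the reaching law:
\begin{equation}\label{eq:slide}
\dot q_e=F_{q_d(t)}(q_e).
\end{equation}
Since $p_e=X(q_e)+s(g_e)$, convergence $g_e\to e$ is equivalent to $(q_e,\sigma)\to(1,0)$. Also, $p_e-\dot q_e=X(q_e)-F_{q_d}(q_e)$, which is the discrepancy mentioned in the Introduction.

\section{Sliding Motion on the Cosets}\label{sec3}

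\subsection{Affine Form for the Original Subgroup}

Since $X_\lambda(q)=\frac\lambda2(1-q^2)$, the first equation in \eqref{eq:err} is a Riccati equation. Such equations generate M\"obius maps, as is familiar for oscillators on the circle \citep{marvel2009} and on $\Sp^3$ \citep{jacimovic2018}. The next lemma is the classical reduction by a particular solution, which here is the reference.

\begin{lem}[\textbf{Affine form}]\label{lem:aff}
Let $X=X_\lambda$ and, for $q_e\ne1$, put $z=\vec q_e/(1-q_{0,e})\in\mathbb R^3$. Then \eqref{eq:slide} becomes
\begin{equation}\label{eq:z}
\dot z=\lambda\big(q_{0,d}\,z+\vec q_d\times z-\vec q_d\big).
\end{equation}
Moreover, $\|z\|=\cot\big(\tfrac12\dist(q_e,1)\big)$ and $\|q_e-1\|=2(1+\|z\|^2)^{-1/2}$.
\end{lem}
\begin{pf}
Here $x(q)=y(q)=-\lambda\vec q=\frac\lambda2(\bar q-q)$, so
\[
F_a(h)=\tfrac\lambda2\big((1-h)ah+\bar a(1-h)\big).
\]
Let $w=(1-q_e)^{-1}=\frac12(1+z)$. Using $q_ew=w-1$,
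\[
\dot w=w\dot q_ew=\tfrac\lambda2\big(q_dw+w\bar q_d-q_d\big).
\]
This is \eqref{eq:z}, because $q_dz+z\bar q_d=2(q_{0,d}z+\vec q_d\times z)$. The two norm identities follow from the definition of $z$.
\end{pf}

\subsection{Averages of the Error Field}

For a probability measure $\mu$ on $\Sp^3$, define
\begin{equation}\label{eq:Fmu}
x_\mu(h)=\int x(ah)\,d\mu(a),\qquad
F_\mu(h)=\int F_a(h)\,d\mu(a)=h\,x_\mu(h)-x_\mu(1)\,h .
\end{equation}
Let $\Phi^\mu_t$ be the flow of $F_\mu$, and let $\Phi_t$ be the solution map of \eqref{eq:slide} from time $0$ to time $t$. The following is a standard averaging argument.

\begin{lem}[\textbf{Realization of averages}]\label{lem:avg}
Let $\W\subset\Sp^3$ be open and connected, let $b\in\W$, and let $\mu$ be a probability measure on $\overline\W$. For all $T,\epsilon>0$ there is a smooth $T$-periodic reference in $\W$, passing through $b$, such that
\[
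\|\Phi_t(h)-\Phi_t^\mu(h)\|<\epsilon,\qquad \forall h\in\Sp^3,\ \forall t\in[0,T].
\]
\end{lem}
\begin{pf}
Let $L$ be a common bound and Lipschitz constant of the maps $F_a:\Sp^3\to\mathbb R^4$, and fix $\epsilon'>0$. Approximate $F_\mu$ uniformly by a finite convex combination $\sum c_jF_{a_j}$ with $a_j\in\W$. Choose a smooth $1$-periodic curve $\psi$ in $\W$ that passes through $b$ and rests at each $a_j$ for a time close to $c_j$. This can be done so that
\[
\sup_h\Big\|\int_0^1F_{\psi(t)}(h)\,dt-F_\mu(h)\Big\|<\epsilon' .
\]
Take $q_d(t)=\psi(Nt/T)$ with $N\in\mathbb N$. The curve $h(t)=\Phi^\mu_t(h)$ has speed at most $L$. Freezing it on each interval of length $T/N$ gives, for $t\le T$,
\[
\Big\|\int_0^t\big(F_{q_d(t')}-F_\mu\big)(h(t'))\,dt'\Big\|
\le T\epsilon'+\frac{2LT(LT+1)}{N}.
\]
By Gronwall's inequality, $\|\Phi_t(h)-h(t)\|$ is at most $\ee^{LT}$ times this bound. Take $\epsilon'$ small and $N$ large.
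\end{pf}

\subsection{Symmetric Averages}

If $\mu$ is invariant under right multiplication by $\gamma$, the term $h\,x_\mu(h)$ in \eqref{eq:Fmu} is equivariant under $h\mapsto\gamma h$. The other term is equivariant only if $\gamma$ commutes with $x_\mu(1)$. The next lemma shows that this can be arranged for some axis.

\begin{lem}[\textbf{Choice of an axis}]\label{lem:axis}
Let $\Theta$ be either a nonempty finite subset of $\mathbb R/2\pi\mathbb Z$ or the whole circle, with its uniform probability measure $d\vartheta$. Let $\A\subset\Sp^3$ be compact, and suppose that
\[
\A_\xi=\{a\in\Sp^3: a\exp(\Theta\xi)\subset\A\}\neq\emptyset,\qquad\forall\xi\in\Sp^2 .
\]
Then there are $\xi\in\Sp^2$ and a probability measure $m$ on $\A_\xi$ such that the image $\mu$ of $m\otimes d\vartheta$ under $(a,\vartheta)\mapsto a\exp(\vartheta\xi)$ satisfies $x_\mu(1)\in\mathbb R\xi$.
\end{lem}
\begin{pf}
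Put
\[
G(a,\xi)=\xi\times\int_\Theta x\big(a\exp(\vartheta\xi)\big)\,d\vartheta .
\]
If the conclusion fails, then for each $\xi$ the convex hull of the compact set $G(\A_\xi,\xi)$ misses the origin. There is thus $n_\xi\in\mathbb R^3$ with $n_\xi^TG(a,\xi)>0$ for all $a\in\A_\xi$.

The set $\{(a,\xi):a\in\A_\xi\}$ is compact, so the same vector $n_\xi$ works for all axes near $\xi$. A partition of unity yields a continuous map $n:\Sp^2\to\mathbb R^3$ with $n(\xi)^TG(a,\xi)>0$ whenever $a\in\A_\xi$. Since $\A_\xi\ne\emptyset$ and $G(a,\xi)\perp\xi$, the tangential part of $n$ vanishes nowhere on $\Sp^2$. This contradicts the hairy ball theorem.
\end{pf}

\section{Attitude tracking with the intrinsic error}\label{sec4}

\subsection{Control Objectives}

A \emph{workspace} is a nonempty connected open set $\W\subset\Sp^3$. A reference in $\W$ is any smooth curve $[0,\infty)\to\W$; its speed is not restricted. Write $\delta(t)=\dist(q_e(t),1)=\dist(q(t),q_d(t))$.

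\begin{defn}[\textbf{Tracking on a workspace}]\label{def:track}
The subgroup $H_X$ \emph{tracks on $\W$ with radius} $\rho\in(0,\pi]$ if there is a class $\mathcal{KL}$ function $\beta$ such that
\begin{equation}\label{eq:KL}
\delta(t)\le\beta(\delta(0),t),\qquad\forall t\ge0,
\end{equation}
for every reference in $\W$ and every solution of \eqref{eq:slide} with $\delta(0)\le\rho$. It \emph{tracks almost globally on} $\W$ if it tracks with some radius and, for each reference in $\W$, the solutions of \eqref{eq:slide} satisfy $R(q_e(t))\to I_3$ for almost every $q_e(0)$.
\end{defn}

The last condition accepts both limits $q_e\to\pm1$. By Lemma~\ref{lem:avg}, estimate \eqref{eq:KL} passes to the flow of $F_\mu$ for every probability measure $\mu$ on $\overline\W$. In particular, it holds for $F_a$ whenever $a\in\overline\W$.

\subsection{References Tracked by the Original Subgroup}

\begin{thm}[\textbf{Exact tracking criterion}]\label{thm:orig}
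Let $X=X_\lambda$ and $\Lambda(t)=\lambda\int_0^tq_{0,d}(t')\,dt'$.
\begin{enumerate}
\item[(i)] The equilibrium $q_e=1$ of \eqref{eq:slide} is locally exponentially stable, uniformly in the initial time, if and only if there are $\eta>0$ and $C\ge0$ such that
\begin{equation}\label{eq:mean}
\Lambda(t)-\Lambda(t')\ge\eta(t-t')-C,\qquad\forall t\ge t'\ge0 .
\end{equation}
\item[(ii)] Suppose that \eqref{eq:mean} holds and that \eqref{eq:ctrl} is applied. For each value of $\sigma(0)$, all initial attitudes except exactly one give $g_e\to e$ exponentially.
\item[(iii)] The subgroup $H_{X_\lambda}$ tracks on $\Ca$ with radius $\rho$ if and only if $2\alpha+\rho<\pi$. For $\alpha<\pi/2$ it tracks almost globally on $\Ca$.
\end{enumerate}
\end{thm}
\begin{pf}
(i) The transition matrix of \eqref{eq:z} is $\ee^{\Lambda(t)-\Lambda(t')}P(t,t')$ with $P(t,t')\in SO(3)$. By Lemma~\ref{lem:aff},
\[
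\frac{\|q_e(t)-1\|}{\|q_e(t')-1\|}\longrightarrow\ee^{\Lambda(t')-\Lambda(t)}
\qquad\text{as }q_e(t')\to1 .
\]
Hence \eqref{eq:mean} is necessary. Conversely, under \eqref{eq:mean},
\[
z^*(t)=\lambda\int_t^\infty\ee^{\Lambda(t)-\Lambda(t')}P(t,t')\,\vec q_d(t')\,dt'
\]
solves \eqref{eq:z} and is bounded by $Z=\lambda\ee^C/\eta$. Every solution satisfies
\[
\|z(t)-z^*(t)\|\ge\ee^{\eta(t-t')-C}\|z(t')-z^*(t')\| .
\]
It follows that $\|z(t)\|\ge\frac12\ee^{\eta(t-t')-C}\|z(t')\|$ whenever $\|z(t')\|\ge2Z(1+\ee^C)$. This proves (i). It also shows that every sliding motion converges exponentially to $1$, except the one given by $z^*$, which stays away from $1$.

(ii) The closed loop consists of the second equation in \eqref{eq:err} and $\dot\sigma=-k\sigma$. Near $(1,0)$, the first two derivatives of its right-hand side in the state are bounded uniformly in time. For such systems, local exponential stability is equivalent to that of the linearization \citep[Theorem~4.15]{khalil2002}. The linearization is block triangular with bounded coupling, and its diagonal blocks are exponentially stable by (i). Thus $(1,0)$ is locally exponentially stable, uniformly in the initial time.

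Fix $\sigma(0)$, and hence the function $\sigma(t)$. Let $q^*$ solve the first equation in \eqref{eq:err} with $q^*(t_1)=q_d(t_1)$. By compactness of $\Sp^3$, it is defined on $[0,\infty)$. If $t_1$ is large, then $\sigma(t_1)$ is small, so $q^*-q_d\to0$ exponentially. Consequently $q^*$ satisfies \eqref{eq:mean} with a larger $C$. Every closed-loop attitude with the given $\sigma(0)$ solves the same equation as $q^*$, and so is a sliding motion for the reference $q^*$. The last observation in the proof of (i) now gives (ii).

(iii) Suppose that $2\alpha+\rho<\pi$. For references in $\Ca$, equation \eqref{eq:z} gives
\[
\frac{d}{dt}\|z\|\ge\lambda\cos\alpha\,\big(\|z\|-\tan\alpha\big).
\]
Since $\cot(\rho/2)>\tan\alpha$, this implies \eqref{eq:KL}. Condition \eqref{eq:mean} holds with $\eta=\lambda\cos\alpha$, so tracking is almost global.

If $2\alpha+\rho\ge\pi$, take $a=\exp(\frac{\pi-\rho}{2}\xi)\in\overline{\Ca}$ and $h=\exp(\rho\xi)$. Then $y(ah)=y(a)$. Thus $F_a$ has an equilibrium at distance $\rho$ from $1$, which rules out \eqref{eq:KL}.
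\end{pf}

\subsection{Limits Common to All Sliding Subgroups}

\begin{lem}[\textbf{Circles and polygons}]\label{lem:obst}
Suppose that $H_X$ tracks on $\W$ with radius $\rho$.
\begin{enumerate}
\item[(i)] There is $\xi\in\Sp^2$ such that $\overline\W$ contains no circle $a\exp(\mathbb R\xi)$.
\item[(ii)] If $\vol(\W)>1-1/n$ for an integer $n\ge2$, then $\rho<\pi/n$.
\end{enumerate}
\end{lem}
\begin{pf}
Suppose that Lemma~\ref{lem:axis} applies to $\A=\overline\W$ and to a subgroup $\Theta$, and take $\xi$ and $\mu$ from that lemma. Each $\gamma\in\exp(\Theta\xi)$ satisfies $x_\mu(\gamma h)=x_\mu(h)$ and commutes with $x_\mu(1)$. By \eqref{eq:Fmu},
\begin{equation}\label{eq:sym}
F_\mu(\gamma h)=\gamma F_\mu(h).
\end{equation}
Under the flow of $F_\mu$, the point $1$ attracts $B_\rho(1)$, and so $\gamma$ attracts $B_\rho(\gamma)$. These balls must be pairwise disjoint.

If (i) fails, $\Theta$ can be taken to be the whole circle, and disjointness is impossible. In (ii), let $\Theta$ be the subgroup of order $n$. Each $\A_\xi$ is an intersection of $n$ translates of $\A$, and is nonempty by the volume assumption. Disjointness gives $2\rho<2\pi/n$.
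\end{pf}

\begin{thm}[\textbf{Half-volume bound}]\label{thm:half}
Suppose that a sliding subgroup tracks with some radius on a workspace $\W$ with $\vol(\W)>1/2$. Then there are a periodic reference in $\W$ and a nonempty open set of initial errors whose sliding motions satisfy $R(q_e(t))\not\to I_3$. Consequently,
\[
\sup\{\vol(\W):\text{some sliding subgroup tracks almost globally on }\W\}=\tfrac12 .
\]
\end{thm}
\begin{pf}
Choose a compact set $\A\subset\W$ with $\vol(\A)>1/2$. Any two translates of $\A$ intersect. We first find a probability measure $\mu$ on $\A$ and an element $\gamma\ne1$ for which \eqref{eq:sym} holds for all $h$ near $1$.

\emph{Case 1: $x(-b)\ne x(b)$ for some $b\in\W$.} Choose $a$ with $\pm a\in\A$, and let $\mu$ give mass $1/2$ to each of these two points. Then $x_\mu(-h)=x_\mu(h)$, so \eqref{eq:sym} holds with $\gamma=-1$.

\emph{Case 2: $x(-b)=x(b)$ for all $b\in\W$.} Fix any $b\in\W$. Apply Lemma~\ref{lem:axis} with $\Theta=\{0,\pi/2\}$, and put $\gamma=\exp(\frac\pi2\xi)=\xi$. Since $\xi^2=-1$,
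\begin{align*}
x_\mu(h)&=\tfrac12\int\big(x(ah)+x(a\xi h)\big)\,dm(a),\\
x_\mu(\xi h)&=\tfrac12\int\big(x(a\xi h)+x(-ah)\big)\,dm(a).
\end{align*}
For $h$ near $1$ one has $\A h\subset\W$, so the two expressions agree. Also, $\xi$ commutes with $x_\mu(1)$. Hence \eqref{eq:sym} holds near $1$.

In both cases, choose $0<r<\min\{\rho,\pi/4\}$ so small that \eqref{eq:sym} holds on $B_{\beta(r,0)}(1)$. Choose $T>0$ with $\beta(r,T)<r/2$. Left multiplication by $\gamma$ maps the trajectories of $F_\mu$ that start in $B_r(1)$ to trajectories of $F_\mu$. Therefore
\[
\Phi_T^\mu(B_r(\gamma))\subset B_{r/2}(\gamma).
\]
By Lemma~\ref{lem:avg}, there is a $T$-periodic reference through $b$ with $\Phi_T(B_r(\gamma))\subset B_r(\gamma)$. Every sliding motion that starts in $B_r(\gamma)$ is then in this ball at all times $jT$, $j\in\mathbb N$.

If $R(q_e(t))\to I_3$, then by continuity $q_e(t)$ tends to $1$ or to $-1$. In Case 2 the closed ball $B_r(\gamma)$ contains neither point. In Case 1 only the limit $-1$ is possible, and periodicity would give
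\[
\Phi_t(-1)=\lim_{j\to\infty}\Phi_t(q_e(jT))=\lim_{j\to\infty}q_e(t+jT)=-1,\qquad\forall t\ge0 .
\]
When the reference passes through $b$, this requires $0=F_b(-1)=x(b)-x(-b)$, a contradiction. Thus tracking fails from every point of $B_r(\gamma)$.

The supremum is therefore at most $1/2$. Equality follows from Theorem~\ref{thm:orig}(iii) by letting $\alpha\to\pi/2$.
\end{pf}

\subsection{Optimal Design on a Cap}

The original subgroup is thus optimal in volume. It is not optimal in radius, since its bound $\pi-2\alpha$ tends to zero as the cap fills the hemisphere.

\begin{thm}[\textbf{Workspace versus initial error}]\label{thm:cap}
Let $\alpha,\rho\in(0,\pi]$. Some sliding subgroup tracks on $\Ca$ with radius $\rho$ if and only if
\[
\alpha<\frac\pi2\qquad\text{and}\qquad\alpha+\rho<\pi .
\]
In that case, for any $\lambda>0$, the subgroup can be chosen so that $X=X_\lambda$ on $\Ca$ and, for all references in $\Ca$,
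\begin{equation}\label{eq:rate}
\dot\delta\le-\tfrac12\lambda\cos\alpha\;\delta
\qquad\text{along \eqref{eq:slide} whenever }0<\delta\le\rho .
\end{equation}
\end{thm}
\begin{pf}
\emph{Necessity of $\alpha<\pi/2$.} For any $\xi\in\Sp^2$ and any pure unit quaternion $a\perp\xi$, the circle $a\exp(\mathbb R\xi)$ lies in $\{q_0=0\}$. If $\alpha\ge\pi/2$, it lies in $\overline{\Ca}$, contrary to Lemma~\ref{lem:obst}(i).

\emph{Necessity of $\alpha+\rho<\pi$.} Let $a\in\overline{\Ca}$. The equilibrium $1$ of $F_a$ is asymptotically stable and attracts $B_\rho(1)$. By \eqref{eq:F},
\begin{equation}\label{eq:inj}
y(ah)\ne y(a)\qquad\text{if }0<\dist(h,1)\le\rho .
\end{equation}
An asymptotically stable equilibrium in dimension $n$ has index $(-1)^n$ \citep{kz1984}. Here $F_a(h)\bar h=\bar a(y(ah)-y(a))a$, and conjugation by $a$ is a rotation of $\mathbb R^3$. Thus, with the left-invariant orientation of $\Sp^3$, the map $y:\Sp^3\to\mathbb R^3$ has local degree $-1$ at every point of $\overline{\Ca}$.

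Suppose that $\rho\ge\pi-\alpha$. By \eqref{eq:inj}, the maps
\[
\xi\mapsto y\big(\exp((t+t')\xi)\big)-y\big(\exp(t\xi)\big),
\qquad0\le t\le\alpha,\quad0<t'\le\pi-\alpha,
\]
form a continuous family from $\Sp^2$ to $\mathbb R^3\setminus\{0\}$. Their degree is $-1$, as is seen at $t=0$ and small $t'$. Taking $t=\alpha$ and $t'=\pi-\alpha$, and changing sign, shows that
\[
\xi\mapsto y\big(\exp(\alpha\xi)\big)-y(-1)
\]
has degree $+1$. This degree is also the sum of the local degrees of $y$ at the solutions of $y(a)=y(-1)$ in $\Ca$, which are finite in number by \eqref{eq:inj}. That sum is nonpositive, a contradiction.

\emph{Sufficiency.} Since $\alpha<\pi/2$, we may enlarge $\rho$ and assume $\pi/2\le\rho<\pi-\alpha$. Choose a smooth nonincreasing function $\varphi:[-1,1]\to[\lambda,\infty)$ with
\begin{equation}\label{eq:phi}
\varphi=\lambda\ \text{ on }[\cos\alpha,1],\qquad
\varphi(0)\ge\frac{4\lambda}{\cos\alpha+\cos\rho},
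\end{equation}
and let $X(q)=\varphi(q_0)(1-q_0q)$. Along $X$ one has $\dot q_0=\varphi(q_0)(1-q_0^2)$, so $X$ is a sliding field.

Put $c=q^Tq_d=\cos\delta$. Left multiplication by $u_d$ is skew-symmetric. Hence \eqref{eq:err} with $\sigma=0$ gives
\begin{align*}
\dot c&=\varphi(q_0)(q_{0,d}-q_0c)+\lambda(q_0-q_{0,d}c)\\
&=\big(\varphi(q_0)-\lambda\big)(q_{0,d}-q_0)
+(1-c)\big(q_0\varphi(q_0)+\lambda q_{0,d}\big).
\end{align*}
If $q_0\ge0$, the second line and the monotonicity of $\varphi$ give $\dot c\ge\lambda(1-c)\cos\alpha$. If $q_0<0$ and $\delta\le\rho$, then $q_{0,d}-q_0c\ge\cos\alpha+\cos\rho$. The first line then gives
\[
\dot c\ge4\lambda-2\lambda\ge\lambda(1-c)\cos\alpha .
\]
In both cases $\dot\delta\le-\lambda\cos\alpha\tan(\delta/2)$ for $0<\delta\le\rho$. This implies \eqref{eq:rate} and \eqref{eq:KL}.
\end{pf}

\begin{rem}\label{rem:loop}
Off the coset, \eqref{eq:err} adds at most $\|\sigma\|$ to the right side of \eqref{eq:rate}. The controller \eqref{eq:ctrl} therefore gives $g_e\to e$ exponentially whenever $\delta(0)+\|\sigma(0)\|/k<\rho$. For every $\alpha<\pi/2$ one can take $\rho>\pi/2$, and the sign of $q(0)$ can be chosen so that $\delta(0)\le\pi/2$. Every reference in $\Ca$ is then tracked from every physical initial attitude, provided that $\|\sigma(0)\|<k(\rho-\pi/2)$.
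\end{rem}

\subsection{Local Tracking Beyond the Hemisphere}

Although no cap beyond the hemisphere can be tracked, workspaces of other shapes can be much larger. Let $\D=\{q\in\Sp^3:q_0\le0,\ q_1=0\}$, which is half of a great two-sphere.

\begin{thm}[\textbf{Workspaces of nearly full volume}]\label{thm:local}
\leavevmode
\begin{enumerate}
\item[(i)] If $\W$ is a workspace and $\dist(\W,\D)>\rho>0$, then some sliding subgroup tracks on $\W$ with radius $\rho$, at an exponential rate.
\item[(ii)] Every open set that properly contains $\Sp^3\setminus\D$ contains the closure of a workspace on which no sliding subgroup tracks with any radius.
\item[(iii)] Let $\rho^*(\epsilon)$ be the supremum of the tracking radii over all sliding subgroups and all workspaces of volume at least $1-\epsilon$. As $\epsilon\to0$,
\[
\big(\tfrac\pi2+o(1)\big)\epsilon\le\rho^*(\epsilon)\le\big(\pi+o(1)\big)\epsilon .
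\]
\end{enumerate}
\end{thm}
\begin{pf}
(i) The closed $\rho$-neighborhood $\mathcal K$ of $\overline\W$ is compact and misses $\D$. Lemma~\ref{lem:convex} in the Appendix gives a sliding field $X$ and $\eta>0$ such that $(\nabla_YX)^TY\le-\eta\|Y\|^2$ on $\mathcal K$. Note that $\rho<\pi/2$, because $\D$ contains a pair of antipodal points.

Suppose that $0<\delta\le\rho$. The minimizing unit-speed geodesic $\psi$ from $q_d$ to $q$ lies in $\mathcal K$. The field $q\mapsto u_dq$ generates isometries and does not contribute to $\dot\delta$. The first variation formula gives, along the sliding motion,
\[
\dot\delta=\Big[X(\psi)^T\psi'\Big]_0^\delta
=\int_0^\delta(\nabla_{\psi'}X)^T\psi'\le-\eta\delta .
\]

(ii) Such an open set $\mathcal O$ contains a nonempty relatively open subset $V$ of $\{q\in\Sp^3:q_1=0,\ q_0<0\}$. Fix $\xi\in\Sp^2$, and let $\mathbf i=(0,1,0,0)$. The linear function $a\mapsto(a\xi)_1=a^T(\mathbf i\bar\xi)$ does not vanish identically on $V$, since $\mathbf i\bar\xi$ is a unit vector orthogonal to $\mathbf i$. Choose $a\in V$ with $(a\xi)_1\ne0$. The circle $a\exp(\mathbb R\xi)$ meets $\{q_1=0\}$ only at $\pm a$, and $-a\notin\D$. Hence this circle lies in $\mathcal O$.

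The same $a$ works on a closed neighborhood of $\xi$. By compactness of $\Sp^2$, one compact subset of $\mathcal O$ contains such a circle for every axis. The set $\mathcal O$ is connected, since it contains the dense connected set $\Sp^3\setminus\D$. The compact subset therefore lies in a workspace whose closure is in $\mathcal O$. Apply Lemma~\ref{lem:obst}(i).

(iii) For $\epsilon<1/2$, apply Lemma~\ref{lem:obst}(ii) with the largest integer $n<1/\epsilon$. This gives $\rho^*(\epsilon)\le\pi\epsilon/(1-\epsilon)$.

For the lower bound, consider the projection $q\mapsto(q_0,q_1)$ onto the closed unit disk. It has connected fibers and carries $\vol$ to normalized area. Moreover, $\sin\dist(q,\D)$ is the Euclidean distance from $(q_0,q_1)$ to the segment $[-1,0]\times\{0\}$. For small $t>0$, the set $\{q:\dist(q,\D)>t\}$ is therefore a workspace of volume at least $1-2t/\pi-t^2/2$. By (i), every radius below $t$ is achieved on it. Choose $t$ so that $2t/\pi+t^2/2=\epsilon$.
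\end{pf}

\begin{rem}
For the group operation of \citet{et2023b}, the sliding variable $\omega+\lambda\nu_u(q)$, with $\nu_u$ a kinematic control law, is a homomorphism to $\mathbb R^3$. Sliding on a coset then reads $\omega+\lambda\nu_u(q)=\omega_d+\lambda\nu_u(q_d)$. Replacing $q$ and $q_d$ by their conjugates turns this into $\sigma=0$, with $y(q)=\frac\lambda2\nu_u(\bar q)$. Conjugation is an isometry that preserves each $\Ca$. Thus the impossibility statements in Theorems~\ref{thm:half}, \ref{thm:cap} and~\ref{thm:local} also hold for that operation on $\Sp^3\times\mathbb R^3$.
\end{rem}

\section{Examples}\label{sec5}

The reference simulated by \citet{et2023a} is a steady spin through the identity. Its scalar part has mean zero, so \eqref{eq:mean} fails. The sliding motion can still be found in closed form.

\begin{prop}[\textbf{Steady spin}]\label{prop:spin}
Let $X=X_\lambda$ and $q_d(t)=\exp(\nu t\xi)$ with $\nu>0$, and put $\kappa=\lambda/\nu$. The equilibrium $q_e=1$ of \eqref{eq:slide} is unstable, but attracts every solution. For each $q_e(0)\ne1$,
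\[
\|q_e(t)-1\|=\frac{2\,\ee^{-\kappa\sin\nu t}}{\lambda\,\mathrm I_1(\kappa)\,t}\big(1+O(1/t)\big),
\]
where $\mathrm I_1(\kappa)=\frac1{2\pi}\int_0^{2\pi}\ee^{\kappa\cos\vartheta}\cos\vartheta\,d\vartheta>0$ is the modified Bessel function.
\end{prop}
\begin{pf}
Write $z=\zeta\xi+z_\perp$ with $z_\perp\perp\xi$. By \eqref{eq:z}, $\|z_\perp(t)\|=\ee^{\kappa\sin\nu t}\|z_\perp(0)\|$ is bounded, and $\dot\zeta=\lambda(\zeta\cos\nu t-\sin\nu t)$. Hence
\[
\zeta(t)=\ee^{\kappa\sin\nu t}\Big(\zeta(0)-\lambda\int_0^t\ee^{-\kappa\sin\nu t'}\sin\nu t'\,dt'\Big)
=\ee^{\kappa\sin\nu t}\big(\lambda\mathrm I_1(\kappa)t+O(1)\big).
\]
Lemma~\ref{lem:aff} gives the stated rate. If $z(0)=-N\xi$ with $N$ large, then $q_e(0)$ is arbitrarily close to $1$. Since $\zeta\to+\infty$, this solution passes through $z=0$, where $q_e=-1$. This proves instability.
\end{pf}

The values $\lambda=0.1$ and $\|\omega_d\|=0.1$ rad/s used in that paper give $\nu=0.05$ and $\kappa=2$. Sliding on the coset would then give $\|q_e-1\|\approx12.6\,\ee^{-2\sin(0.05t)}/t$ for large $t$. The surface $s(q_e,\dot q_e)=0$ actually used there gives exponential decay from every $q_e(0)\ne-1$. The replacement of $p_e$ by $\dot q_e$ is therefore essential to that design.

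As a second example, consider references whose rotation angle stays below $170^\circ$, so that $\alpha=85^\circ$. With the intrinsic error, the original subgroup guarantees convergence only for initial rotation errors below $20^\circ$. The design \eqref{eq:phi} with $\rho=92^\circ$ and $\varphi(0)=77\lambda$ covers every physical initial attitude, in the sense of Remark~\ref{rem:loop}. The price is a higher gain outside the workspace.

\section{Conclusions}\label{sec6}

Tracking with the intrinsic error of a sliding subgroup of $T\Sp^3$ was analyzed. Under stability uniform over all references in a workspace, no sliding subgroup tracks almost globally on more than half of the sphere, and the subgroup of Espindola and Tang approaches this bound. On caps, the best tolerated initial error was determined and exceeds that of their subgroup. Local tracking was obtained on workspaces of nearly full volume.

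The references used in the averaging obstructions may be fast, and the corresponding problem with a prescribed speed limit is not settled here. The two constants in Theorem~\ref{thm:local}(iii) also remain a factor of two apart.

\appendix
\section{A Contracting Sliding Field}

The convex function below is a symmetrized variant of the one in \citet[Section~2]{jost2012}. The symmetrization places its minimum at $1$ and allows its negative gradient to be extended to a sliding field. Gradients, Hessians and covariant derivatives refer to the round metric $\mathbb G$.

\begin{lem}[\textbf{Contraction away from $\D$}]\label{lem:convex}
For every compact set $\mathcal K\subset\Sp^3\setminus\D$ there are a sliding field $X$ and $\eta>0$ such that $(\nabla_YX)^TY\le-\eta\|Y\|^2$ for all tangent vectors $Y$ at points of $\mathcal K$.
\end{lem}
\begin{pf}
On $\Sp^3\setminus\D$, write $q_0+\mathrm iq_1=r\ee^{\mathrm i\theta}$ with $r>0$ and $|\theta|<\pi$, and put $\ell=\log r$. The gradients of $r$ and $\theta$ are orthogonal, with $\|\nabla r\|^2=1-r^2$ and $\|\nabla\theta\|^2=r^{-2}$. Since $\Hess q_j=-q_j\mathbb G$, the real and imaginary parts of $\Hess\log(q_0+\mathrm iq_1)$ are the quadratic forms
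\[
\Hess\ell=-\mathbb G-d\ell^2+d\theta^2,\qquad
\Hess\theta=-2\,d\ell\,d\theta .
\]
Choose $\epsilon\in(0,1)$ so that $\mathcal K$ lies in the interior of $\A=\{r\ge\epsilon,\ |\theta|\le\pi-\epsilon\}$. Fix $0<c<\frac12\epsilon\sin\epsilon$, and put $w=c/r$ and $f_\pm=w\pm\theta$. Then
\[
dw=-w\,d\ell,\qquad\Hess w=w(\mathbb G+2d\ell^2-d\theta^2).
\]
On $\ker df_\pm$ one has $d\theta=\pm w\,d\ell$, and so
\[
\Hess f_\pm=w(\mathbb G-w^2d\ell^2)\ge w(1-c^2\epsilon^{-4})\,\mathbb G>0
\]
at all points of $\A$. By compactness of the unit tangent bundle over $\A$, both forms $\Hess f_\pm+N\,df_\pm^2$ are positive definite for some $N\ge1$. Therefore
\[
f=\tfrac12\big(\ee^{Nf_+}+\ee^{Nf_-}\big)=\ee^{Nw}\cosh N\theta
\]
satisfies $\Hess f\ge\eta\,\mathbb G$ on $\A$ for some $\eta>0$. Also, $\nabla f(1)=0$.

Since $q_0=r\cos\theta$,
\[
-\nabla f^T\nabla q_0=\frac{Nf}{r}\Big[w(1-r^2)\cos\theta+\tanh(N\theta)\sin\theta\Big].
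\]
For $|\theta|\le\pi/2$, the bracket is positive except at $q=1$. At points of $\A$ with $|\theta|\ge\pi/2$, it is at least $\frac12\sin\epsilon-c/\epsilon>0$.

Let $\chi:\Sp^3\to[0,1]$ be smooth, supported in the interior of $\A$, and equal to $1$ near $\mathcal K$. Define
\[
X=-\chi\nabla f+(1-\chi)\nabla q_0 .
\]
This field vanishes at $\pm1$, and $\dot q_0>0$ along it everywhere else. Thus $1$ is asymptotically stable and attracts $\Sp^3\setminus\{-1\}$. On $\mathcal K$, $(\nabla_YX)^TY=-\Hess f(Y,Y)\le-\eta\|Y\|^2$.
\end{pf}

\end{document}
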